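# Compressive distortion as a regulariser: a counterexample and tight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compressive distortion of a classifier measures how well it can be imitated from a random projection of its inputs. Kabán and Reeve (2024) proposed adding this quantity, estimated on unlabelled data, to the training error, and stated a risk bound that is free of the input dimension. We show that this bound is false, and we find the bound that replaces it for binary classification with the 0–1 loss.

For halfspaces in $\mathbb R^d$ and $N$ labels, once $d$ exceeds a constant multiple of $N\log N$ there is a highly compressible Gaussian mixture on which the method fails. Given enough unlabelled data, with probability 0.97 every minimiser has risk above 0.4. Next, take $N>d$ labelled and $M$ unlabelled points, projection dimension $k$, a penalty of twice the distortion, and a target of distortion at most $\sqrt{k/N}$. The worst-case expected excess risk is then of exact order
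$$\sqrt{\frac kN}+\frac{d\log(en/d)}{\sqrt{Nn}},\qquad n=\max\{d+1,\min\{M,N\}\}.$$
So for $k\ll d$, the rate $\sqrt{k/N}$ requires both samples to have size of order $(d^2/k)\log^2(ed/k)$.

Up to the logarithm, the lower bound extends to every VC class and to every penalty that is Lipschitz in the predictions on the unlabelled points. Finally, we modify the penalty so that the dimension is charged only to the combined sample size $N+M$, and we show that this charge cannot be reduced in general.

**Keywords** Random projection · Semi-supervised learning · Lower bounds

## 1 Introduction

With a scale-insensitive loss, learning can require as many labels as there are features. Many problems are easier, and random projection (RP) gives one way to recognise them: a target that can be imitated from a few random linear measurements can be learned from a small sample (Arriaga & Vempala, 1999; Kabán & Durrant, 2020; Reeve & Kabán, 2021).

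Kabán and Reeve (2024), cited below as KR, quantify this through the *compressive distortion*, which they bound analytically for several model classes. For other classes they propose estimating it on unlabelled data and using the estimate as a penalty. Their Theorem 14 asserts a dimension-free guarantee for the resulting learner, and is offered as a justification of consistency regularisation (Laine & Aila, 2017). They leave open how much unlabelled data is needed.

In this work we determine what the procedure guarantees. The difficulty is that a classifier can look simple on almost all inputs while memorising the training set. This phenomenon is known. Balcan and Blum (2010) showed that uniform convergence over hypotheses compatible with the unlabelled data can require far more labels than learning from a cover, and Nagarajan and Kolter (2019) use a related effect. The closest positive results are by Turner and Kabán (2023), for deterministic model compression. They found that estimating sensitivity to compression is in general as hard as learning, but is easier when few predictions change. Our contribution is to show that the distortion penalty can *force* the learner to overfit, and to obtain its exact rate in both sample sizes.

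We first fix notation and give the counterexample. Section 2 proves a corrected guarantee and a matching lower bound. Section 3 repairs the penalty and finds how much unlabelled data the repair needs.

### 1.1 Problem setting

#### 1.1.1 Learning with labelled and unlabelled data

Let $(X,Y)\sim\mathbb P$ take values in $\mathbb R^d\times\{-1,1\}$. The learner receives an i.i.d. labelled sample $T$ of size $N$ and an independent i.i.d. unlabelled sample $U$ of size $M$. It selects a classifier from a class $\mathcal H$ of finite VC dimension $v$. We write
$$L(h)=\mathbb P(h(X)\ne Y),\qquad \rho(h,h')=\mathbb P(h(X)\ne h'(X)).$$
The training error is $\hat L$, and $\hat\rho_S$ is the disagreement rate on a sample $S$. A minimiser of $L$ in $\mathcal H$ is denoted by $h^*$.

The letters $C,c$ stand for positive absolute constants unless stated otherwise. We make the usual measurability assumptions. For $s\ge v$ we use the nonincreasing function
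$$\varepsilon(s)=\frac{v\log(es/v)}{s}.$$

#### 1.1.2 The distortion penalty

Let $R\in\mathbb R^{k\times d}$, $k\le d$, have i.i.d. centred Gaussian entries. Let $\mathcal F$ be a class of classifiers on $\mathbb R^k$ that contains the two constants and has VC dimension $v_k\le v$. In the *halfspace case*, $\mathcal H$ and $\mathcal F$ are the affine halfspaces, so $v=d+1$ and $v_k=k+1$.

**Definition 1** (Compressive distortion; KR) For $h\in\mathcal H$,
$$D_k(h)=E_R\inf_{f\in\mathcal F}\rho(h,f\circ R),\qquad \hat D_U(h)=E_R\inf_{f\in\mathcal F}\hat\rho_U(h,f\circ R).\tag{1}$$

This is the definition of KR for the Lipschitz loss $|\hat y-y|/2$ on $\{-1,1\}$, in which case it involves no labels. Given a nondecreasing function $\Omega$, the learner returns
$$\hat h\in\arg\min_{h\in\mathcal H}\big\{\hat L(h)+\Omega(\hat D_U(h))\big\}.\tag{2}$$
Algorithm (45) of KR, with uniform weights, takes $\Omega(u)$ to be twice the first point of a fixed grid that exceeds $u$. The version they suggest for practice is $\Omega(u)=2u$. Minimisers exist, because the objective takes finitely many values.

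### 1.2 A motivating example

Our first result applies to halfspaces, to polynomial threshold functions, and to any other pair of classes satisfying its closure condition.

**Theorem 1** (The penalty can force overfitting) *Let $k<d$. Suppose that $\mathcal H$ and $\mathcal F$ contain the halfspaces, and that $f\circ R\in\mathcal H$ for all $f\in\mathcal F$ and all $R$. Let $Y$ be uniform on $\{-1,1\}$, and let $X\mid Y\sim\mathcal N(Y\mu,\Sigma)$ with $\Sigma$ nonsingular.*

1. *Suppose that, with probability at least $\beta>0$ over $R$, the Bayes risk of $(RX,Y)$ is at least $0.45$. Let $d\ge CN\log(2/\beta)$ and $M\ge Cv$. Then, with probability at least $0.97$, simultaneously for all nondecreasing $\Omega$ with $\Omega(\beta/100)<\Omega(\beta/50)$, every minimiser of (2) has risk above $0.4$.*
2. *For each $\theta\in(0,1]$, one can choose $\mu$ and $\Sigma$ so that $L(h^*)+D_k(h^*)\le\theta$ and the supposition of part 1 holds with $\beta=\theta/13$.*

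The proof is in Appendix 1. Every accurate classifier has some distortion, whereas a constant classifier has none. In high dimensions, the constant can be bent around the training points at almost no cost.

To compare with KR, consider halfspaces with $k$ fixed. Take $\theta=N^{-1/2}$ and a uniformly weighted grid of mesh $\theta/650$. Markov's inequality gives $\hat D_U(h^*)\le10\theta$ with probability at least $0.9$. On that event, Theorem 14 of KR with $\delta=0.1$ bounds the risk by $O(\sqrt{(k+\log N)/N})$. The risk in fact exceeds $0.4$, however large $M$ is and however ties are broken.

The gap is at their equation (43), which applies their Theorem 4 to the class $\{h:\hat D_U(h)\le\theta\}$. That theorem needs the supremum of the distortion over the class to be small in expectation *on the training sample*. A constraint on $U$ does not ensure this. Theorems 2 and 4 of KR are not affected.

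## 2 Error bounds for the penalised learner

### 2.1 A corrected guarantee

The following facts are immediate from (1).

**Property 2.1**

1. *$|\hat D_U(h)-\hat D_U(h')|\le\hat\rho_U(h,h')$ for all $h,h'$.*
2. *$E\hat D_U(h)\le D_k(h)$ for each fixed $h$.*
3. *$\hat D_U(h)$ is at most the fraction of $U$ on which $h=1$.*

We also need a consequence of the relative deviation bound of Li et al. (2001), derived in Appendix 2.

**Lemma 2** (Relative deviations) *Let $\mathcal A$ be a class of events of VC dimension at most $10v$, and let $P_s$ be the empirical measure of $s$ i.i.d. draws from $P$. If $t\in(0,1]$ and $t^2s\ge v$, then*
$$E\sup_{A\in\mathcal A}\big(|P_sA-PA|-tPA\big)_+\le Ct\,\varepsilon(t^2s).\tag{3}$$
*If $s\ge v$, then*
$$E\sup_{A\in\mathcal A}(PA-2P_sA)_+\le C\varepsilon(s).\tag{4}$$

Throughout Section 2 we assume $N\ge v$ and $M\ge1$, and we put
$$n=\max\{v,\min\{M,N\}\},\qquad r(N,M)=\frac{v\log(en/v)}{\sqrt{Nn}}.$$

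**Theorem 3** (Risk of the penalised learner) *If $\Omega(u)\ge2u$ for all $u$, then every minimiser of (2) satisfies*
$$EL(\hat h)\le L(h^*)+E\,\Omega(\hat D_U(h^*))+C\sqrt{\frac{v_k}N}+C\,r(N,M).\tag{5}$$
*For $\Omega(u)=2u$, the second term is at most $2D_k(h^*)$.*

*Proof* Fix $R$ and let $t=\sqrt{n/N}\le1$. For $h\in\mathcal H$ and $f\in\mathcal F$, consider the disjoint events
$$A=\{h(X)\ne Y=f(RX)\},\qquad B=\{f(RX)\ne Y=h(X)\}.$$
Their union is $\{h(X)\ne f(RX)\}$. By Sauer's lemma, each of these three families induces at most $(es/v)^{2v}$ patterns on $s\ge v$ points. Since $(10e)^2<2^{10}$, each has VC dimension below $10v$.

The loss of $h$ minus the loss of $f\circ R$ equals $\mathbf 1_A-\mathbf 1_B$. Hence (3), with $s=N$, gives for all $h$ and $f$
$$L(h)-\hat L(h)\le\Gamma_R+t\rho(h,f\circ R)+\Xi_R.$$
Here $\Gamma_R=\sup_f(L-\hat L)(f\circ R)$, and $\Xi_R$ does not depend on $h$ or $f$. We have $E\Gamma_R\le C\sqrt{v_k/N}$ by Lemma 9, and $E\Xi_R\le Ct\varepsilon(n)$.

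Next, for all $h$ and $f$,
$$\rho(h,f\circ R)\le2\hat\rho_U(h,f\circ R)+\Xi_R',\qquad E\Xi'_R\le C\varepsilon(n).$$
For $M\ge v$ this follows from (4), as $n\le M$. For $M<v$ it is trivial, as $\varepsilon(n)=1$.

Combine the two displays, take the infimum over $f$, and average over $R$. This yields, for all $h$,
$$L(h)\le\hat L(h)+2\hat D_U(h)+E_R[\Gamma_R+\Xi_R+t\Xi_R'].$$
At $h=\hat h$, the first two terms sum to at most $\hat L(h^*)+\Omega(\hat D_U(h^*))$. Taking expectations gives (5), because $t\varepsilon(n)=r(N,M)$. The last claim is Property 2.1. □

The penalty therefore has a real effect. The dimension term falls from order $\sqrt{v/N}$ when $M\le v$ to $\varepsilon(N)$ when $M\ge N$.

### 2.2 Tightness of the bound

We now show that the last term of (5) is necessary, even when the target has no distortion. The argument uses little about RP, so we state it for a wider family of penalties.

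**Theorem 4** (Lower bound) *Let $\psi_U(h)$ be a penalty that depends only on $U$ and on the values of $h$ on $U$. If $M>N$, assume also that*
$$|\psi_U(h)-\psi_U(h')|\le\lambda\hat\rho_U(h,h')\quad\text{for all }h,h'.$$
*For any learner $\hat h$ that minimises $\hat L+\psi_U$ over $\mathcal H$, there is a distribution with $D_k(h^*)=0$ and*
$$EL(\hat h)-L(h^*)\ge c\,\frac v{\sqrt{Nn}}.$$
*In the halfspace case with $d\ge2$, the right hand side can be replaced by $c\,r(N,M)$. The constant $c$ depends only on $\lambda$, and is absolute if $M\le N$.*

The proof is in Appendix 3. When $M>N$, one might hope to escape by using a steeper $\Omega$. The next result shows that, for the worst minimiser, this gains at most the logarithm.

**Proposition 5** (Arbitrary monotone penalties) *Consider the halfspace case with $d\ge3$, and let $\theta>0$. There is a distribution with $L(h^*)=0$ and $D_k(h^*)\le\theta$ such that, for every $M$, the following holds with probability at least $1/2$. Some halfspace of risk at least $cd/N$ minimises (2) for all nondecreasing $\Omega$.*

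Together, Theorems 3 and 4 give the exact rate of the practical algorithm of KR.

**Corollary 6** (Exact rate) *Consider the halfspace case with $d\ge2$, $N\ge d+1$ and $\Omega(u)=2u$. Let $0\le\theta\le\sqrt{k/N}$. For every way of breaking ties in (2),*
$$\sup_{\mathbb P:\,D_k(h^*)\le\theta}\big\{EL(\hat h)-L(h^*)\big\}\asymp\sqrt{\frac kN}+\frac{d\log(en/d)}{\sqrt{Nn}},$$
*with absolute implied constants.*

*Proof* The upper bound is Theorem 3. By Property 2.1, Theorem 4 applies with $\lambda=2$ and gives the second term of the lower bound. For the first term, apply Lemma 11 to the basis vectors $e_1,\dots,e_k$. Their projections are almost surely linearly independent, so every labelling of them has zero distortion. □

The rate $\sqrt{k/N}$ is thus attained if and only if $d\log(en/d)\lesssim\sqrt{kn}$, that is,
$$n\gtrsim\frac{d^2}k\log^2\frac{ed}k.$$
In particular, unlabelled points beyond the first $N$ do not improve the worst-case rate.

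## 3 Removing the dimension from the labelled sample size

### 3.1 One imitator for both samples

The classifier behind Theorem 1 agrees with a constant on most of $U$ and with the labels on $T$. We can rule it out by asking a single $f$ to imitate $h$ on both samples. Comparing predictors on labelled and unlabelled inputs is an established idea (Schuurmans & Southey, 2002; Kääriäinen, 2005). Below, $T\cup U$ denotes the $N+M$ pooled inputs.

**Definition 2** (Coupled distortion)
$$\tilde D(h)=E_R\inf_{f\in\mathcal F}\big\{\hat\rho_T(h,f\circ R)+2\hat\rho_{T\cup U}(h,f\circ R)\big\}.$$

**Theorem 7** (Risk with the coupled penalty) *Let $N\ge1$, $M\ge0$ and $N+M\ge v$. Every minimiser $\tilde h$ of $\hat L+\tilde D$ over $\mathcal H$ satisfies*
$$EL(\tilde h)\le L(h^*)+3D_k(h^*)+C\sqrt{\frac{v_k}N}+C\varepsilon(N+M).\tag{6}$$

*Proof* Fix $R$, and define $\Gamma_R$ as before. By (4) applied to the pooled inputs, there is a variable $\Xi''_R$ with $E\Xi''_R\le C\varepsilon(N+M)$ such that, for all $h$ and $f$,
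$$\begin{aligned}L(h)&\le L(f\circ R)+\rho(h,f\circ R)\\&\le\hat L(f\circ R)+\Gamma_R+2\hat\rho_{T\cup U}(h,f\circ R)+\Xi''_R\\&\le\hat L(h)+\hat\rho_T(h,f\circ R)+2\hat\rho_{T\cup U}(h,f\circ R)+\Gamma_R+\Xi''_R.\end{aligned}$$
Take the infimum over $f$ and average over $R$. At $h=\tilde h$ this gives
$$L(\tilde h)\le\hat L(h^*)+\tilde D(h^*)+E_R[\Gamma_R+\Xi''_R].$$
Finally, $E\tilde D(h^*)\le3D_k(h^*)$, since an expected infimum is at most the infimum of the expectations. □

With enough unlabelled data, the number of labels needed now depends on $v_k$ and not on $v$. Even with $M=0$, the bound (6) has the order that Theorem 3 gives with unlimited unlabelled data.

### 3.2 How much unlabelled data is needed

**Theorem 8** (The last term of (6) is optimal) *Let $s=N+M\ge v$.*

1. *In the halfspace case with $d\ge4$, there is a distribution with $L(h^*)=D_k(h^*)=0$ for which the following holds with probability at least $3/4$. Every objective that depends on $h$ only through its values at the $s$ observed inputs has a minimiser of risk at least $\varepsilon(s)/72$.*
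2. *For all such $v$ and $s$ there is a class $\mathcal H$ of VC dimension $v$ with the following property, where $\mathcal F$ consists of the two constants. Every learner with output in $\mathcal H$ has expected risk at least $\varepsilon(s)/24$ on some distribution with $L(h^*)=D_k(h^*)=0$.*

The proof is in Appendix 4. Part 1 concerns objectives rather than all learners. For halfspaces one can instead output a classifier $f\circ R$ and use no unlabelled data, as in Theorem 2 of KR. Part 2 shows that when such classifiers need not belong to $\mathcal H$, no learner with output in $\mathcal H$ can avoid the term in general.

## 4 Conclusions

Penalising the compressive distortion on a separate unlabelled sample does not give dimension-free generalisation. For halfspaces with a highly compressible target, it replaces $\sqrt{d/N}$ by $\sqrt{k/N}+d\log(en/d)/\sqrt{Nn}$, and this order is exact. Coupling the two samples restores a dimension-free label complexity, at an unlabelled cost that is optimal in the sense of Theorem 8.

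For general VC classes, our upper and lower bounds on the dimension term differ by a logarithm. Our lower bounds on penalised learning do not cover penalties that inspect the parameters of a classifier or evaluate it at perturbed inputs, as those of Kabán and Durrant (2020) and Laine and Aila (2017) do. It would be interesting to know for which nonlinear classes such penalties remove the dimension.

## Appendix 1 Proof of Theorem 1

### An interpolant with small distortion

Put $m=d-1$. For $C$ large enough, $m\ge32N\log(10^4/\beta)$. Choose $B\in\mathbb R^{m\times d}$ with $B\mu=0$ and $B\Sigma B^T=I$. Then $Z=BX$ is standard Gaussian and independent of $Y$.

By Lemma 12 with $t=\sqrt m/4$, the matrix with rows $Z_1,\dots,Z_N$ has least singular value at least $\sqrt m/2$, except with probability $e^{-m/32}\le10^{-4}$. On this event, the minimum norm solution of
$$a^TZ_i=1+Y_i,\qquad i=1,\dots,N,$$
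satisfies $\|a\|\le4\sqrt{N/m}$.

The halfspace $h_0(x)=\operatorname{sign}(a^TBx-1)$ has zero training error. At a fresh input it equals $1$ with probability at most
$$\exp\Big(-\frac1{2\|a\|^2}\Big)\le\exp\Big(-\frac m{32N}\Big)\le\frac\beta{10^4}.$$
Since $U$ is independent of $T$, Property 2.1 and Markov's inequality give $\hat D_U(h_0)\le\beta/100$ with conditional probability at least $0.99$.

### Accurate classifiers have larger distortion

Attach to $U$ its unobserved labels, and let $\hat L_U$ be the resulting empirical risk. Since $M\ge Cv$, Lemma 9 and Markov's inequality give $\sup_{h\in\mathcal H}|\hat L_U(h)-L(h)|\le0.01$ with probability at least $0.99$.

On this event, let $L(h)\le0.4$, and let $R$ be such that the projected Bayes risk is at least $0.45$. Every $f\circ R$ belongs to $\mathcal H$, so
$$\hat\rho_U(h,f\circ R)\ge\hat L_U(f\circ R)-\hat L_U(h)\ge0.44-0.41=0.03.$$
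Hence $\hat D_U(h)\ge0.03\beta\ge\beta/50$.

All three events hold with probability at least $0.97$. The objective is then at least $\Omega(\beta/50)$ at every $h$ with $L(h)\le0.4$, and at most $\Omega(\beta/100)$ at $h_0$. This proves part 1.

### A compressible mixture

Take $\mu=e_1$ and
$$\Sigma=\operatorname{diag}(\tau^2,\theta^2,\underbrace{\Lambda^2,\dots,\Lambda^2}_{k-1},\tau^2,\dots,\tau^2).$$
Then $h^*(x)=\operatorname{sign}(x_1)$, and $L(h^*)=\Phi(-1/\tau)$, where $\Phi$ is the standard normal distribution function.

Let $r_1,\dots,r_d$ be the columns of $R$. The projected Bayes risk is $\Phi(-s_R)$, where $s_R^2=r_1^T(R\Sigma R^T)^{-1}r_1$, and a halfspace attains it. By the triangle inequality,
$$D_k(h^*)\le L(h^*)+E_R\Phi(-s_R).$$

Write $b=[r_2,\dots,r_{k+1}]^{-1}r_1$. As $\tau\to0$, almost surely
$$s_R^2\to b_1^2/\theta^2+\Lambda^{-2}\sum_{j\ge2}b_j^2,$$
which tends to $b_1^2/\theta^2$ as $\Lambda\to\infty$. If $u$ is a unit normal to $r_3,\dots,r_{k+1}$, then $b_1=u^Tr_1/u^Tr_2$, so $b_1$ is standard Cauchy. Therefore
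$$E\,\Phi(-|b_1|/\theta)\le\frac{2\theta}\pi\int_0^\infty\Phi(-z)\,dz<\frac\theta3,\qquad \Pr\Big(\frac{|b_1|}\theta<\frac18\Big)=\frac2\pi\arctan\frac\theta8>\frac\theta{13}.$$
Also $\Phi(-1/8)>0.45$. Part 2 follows by bounded convergence, on choosing $\Lambda$ large and then $\tau$ small. □

## Appendix 2 Proof of Lemma 2

Put $\sigma=t^2s$ and $\alpha=t/3$. For $u>0$ let
$$\nu=90C_0\,\frac{v\log(e\sigma/v)+u}\sigma,$$
where $C_0$ is the constant of Lemma 10. Note that $\nu\ge v/\sigma$.

If $\nu\le1$, Lemma 10 applies with parameters $(\alpha,\nu,e^{-u})$. Its conclusion rearranges to
$$|P_sA-PA|\le\frac\alpha{1-\alpha}(2PA+\nu)\le tPA+t\nu.$$
If $\nu>1$, it applies with parameters $(\alpha\sqrt\nu,1,e^{-u})$, and gives $|P_sA-PA|\le3\alpha\sqrt\nu\le t\nu$.

In both cases, the supremum in (3) is at most $t\nu$ with probability at least $1-e^{-u}$. Integrating over $u$ proves (3).

For $s\ge4v$, inequality (4) follows from (3) with $t=1/2$, since $\varepsilon(s/4)\le4\varepsilon(s)$. For $v\le s<4v$ it is trivial, since $\varepsilon(s)\ge1/2$. □

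## Appendix 3 Proofs of the lower bounds in Section 2

### Roadmap and tools

We spread noisy labels over many light atoms. On some of them, the training error gains more from a wrong prediction than the penalty can charge. An exchange argument shows that every minimiser then errs on many atoms.

Call $\mathcal H$ *$(q,m)$-rich* if there are points $x_0,\dots,x_q$ with the following property. For every $S\subseteq\{1,\dots,q\}$ with $|S|\le m$, some $h\in\mathcal H$ is negative on exactly those points that are indexed by $S$.

Halfspaces are $(q,\lfloor d/2\rfloor)$-rich for every $q$. Indeed, take $x_j=(j,j^2,\dots,j^d)$ and the sign of $\prod_{i\in S}(j-i)^2-1/2$. This way of obtaining a logarithmic factor follows Massart and Nédélec (2006).

### Construction of a bad distribution

Set $\lambda=0$ if $M\le N$. Put $K=2\lambda+3$ and $\kappa=4K^2+1$. Suppose that $\mathcal H$ is $(q,m)$-rich, and that for some $\gamma$
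$$m\ge1,\qquad\gamma\ge1,\qquad q\gamma\le n/2,\qquad qe^{-\kappa\gamma}\ge512m.\tag{7}$$

Let $p=\gamma/n$ and $\Delta=\frac12\sqrt{n/N}$. Give each of $x_1,\dots,x_q$ mass $p$, with $\mathbb P(Y=1\mid x_j)=(1+\Delta)/2$. Put the remaining mass, which is at least $1/2$, on $(x_0,1)$.

The Bayes classifier is positive on all the atoms and belongs to $\mathcal H$. Since $\mathcal F$ contains the constants, $D_k(h^*)=0$.

### The exchange argument

Let $N_j^+$ and $N_j^-$ count the positive and negative training examples at $x_j$. Let $M_j$ count the unlabelled points there. Call $j\ge1$ *tempting* if
$$\begin{cases}N_j^->N_j^+\text{ and }M_j=0,&\text{when }M\le N,\\ N_j^--N_j^+>\lambda NM_j/M,&\text{when }M>N.\end{cases}$$
Changing the prediction at a tempting atom from $1$ to $-1$ strictly lowers the objective. Let $W$ be the number of tempting atoms.

Suppose that $W\ge m$. If $\hat h(x_0)=-1$, the excess risk is at least $1/2\ge mp\Delta$. Otherwise $\hat h$ must be negative on at least $m$ atoms. If it were not, richness would let us flip one more tempting atom, contradicting minimality. Each negative atom adds $p\Delta$ to the risk. Thus
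$$EL(\hat h)-L(h^*)\ge mp\Delta\,\Pr(W\ge m).\tag{8}$$

### Counting the tempting atoms

First replace all the counts by independent Poisson variables with the same means. Let $P$ be the law of $(N_j^+,N_j^-,M_j)$, and let $\mathcal E$ be the event that $j$ is tempting.

Define a law $Q$ by raising the mean of $N_j^-$ by $Kp\sqrt{Nn}$ and, when $M\le N$, setting $M_j=0$. Recall that $n=N$ when $M>N$. Under $Q$, the variable $N_j^--N_j^+-\lambda NM_j/M$ has
$$\text{mean }(\lambda+\tfrac52)\,p\sqrt{Nn},\qquad\text{variance at most }(1+K+\lambda^2)Np.$$
Since $np=\gamma\ge1$, the squared mean exceeds the variance. Cantelli's inequality gives $Q(\mathcal E)\ge1/2$.

The second moment of the likelihood ratio of $\mathrm{Poi}(a)$ to $\mathrm{Poi}(b)$, under the latter, is $\exp((a-b)^2/b)$. The mean of $N_j^-$ under $P$ is at least $Np/4$, and $Mp\le\gamma$ when $M\le N$. Hence $E_P[(dQ/dP)^2]\le e^{\kappa\gamma}$, and by the Cauchy–Schwarz inequality
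$$P(\mathcal E)\ge Q(\mathcal E)^2e^{-\kappa\gamma}\ge\tfrac14e^{-\kappa\gamma}.$$
So in the Poisson model $W$ is binomial with mean at least $128m$, by (7). Chebyshev's inequality gives $\Pr(W<m)\le4/EW\le1/32$.

We now return to the true counts. Consider $s$ draws and a collection of cells of total probability $\tau\le1/2$. At a count vector with total $z\le s$, the ratio of the multinomial probability to the Poisson probability is
$$\frac{\Pr(\mathrm{Poi}(s(1-\tau))=s-z)}{\Pr(\mathrm{Poi}(s)=s)}\le\frac{(s/2)^{-1/2}}{(e\sqrt s)^{-1}}<4.$$
Here we used Stirling's formula and the standard bound $\max_i\Pr(\mathrm{Poi}(a)=i)\le a^{-1/2}$. Applying this to both samples gives $\Pr(W<m)\le16/32$ in the true model. Then (8) becomes
$$EL(\hat h)-L(h^*)\ge\frac{m\gamma}{4\sqrt{Nn}}.\tag{9}$$

### Setting the parameters

For a general class, use points from a shattered set, with
$$\gamma=1,\qquad q=\lfloor v/2\rfloor,\qquad m=\lfloor qe^{-\kappa}/512\rfloor.$$
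If $m\ge1$, then (7) holds and $m\ge cv$, so (9) gives the first claim. If $m=0$, then $v$ is bounded in terms of $\lambda$. Lemma 11 on a single shattered point then gives $c/\sqrt N\ge c'v/\sqrt{Nn}$, again with zero distortion.

For halfspaces, let $A$ be a large constant depending on $\kappa$. If $n\le Av$, the logarithm in $r(N,M)$ is bounded and the first claim suffices. Otherwise take
$$\gamma=\frac{\log(n/v)}{2\kappa},\qquad q=\Big\lfloor\frac n{2\gamma}\Big\rfloor,\qquad m=\lfloor d/2\rfloor\ge\frac v4.$$
For $A$ large enough we have $\gamma\ge1$ and
$$qe^{-\kappa\gamma}\ge\frac{v\sqrt{n/v}}{4\gamma}\ge512m.$$
So (7) holds, and (9) is at least $c\,r(N,M)$. This proves Theorem 4. □

### Proof of Proposition 5

Let $m=\lfloor(d-1)/2\rfloor$ and $\mathbb P(Y=1)=m/(2N)\le1/2$. Let $\omega$ be uniform on $[0,1]$ and independent of $Y$, and put
$$X=(Y,\tau\omega,\tau\omega^2,\dots,\tau\omega^{d-1}).$$
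The classifier $h^*(x)=\operatorname{sign}(x_1)$ has zero risk. With $r_1$ the first column of $R$, it agrees with $\operatorname{sign}(r_1^TRx)$ on the support whenever $\|r_1\|>\tau\sqrt d\,\|R\|$. Hence $D_k(h^*)\le\theta$ for small $\tau$.

By Markov's inequality, with probability at least $1/2$ there are at most $m$ positive training examples. Then
$$h_0=\operatorname{sign}\Big(\eta-\prod_{i:Y_i=1}(\omega-\omega_i)^2\Big)$$
is a halfspace in $X$. The observed values of $\omega$ are almost surely distinct. So, for small $\eta>0$, the only observed inputs on which $h_0$ is positive are the positive training examples.

Thus $\hat L(h_0)=\hat D_U(h_0)=0$, and $h_0$ minimises (2) for every nondecreasing $\Omega$. As $h_0$ depends only on $\omega$, its risk is at least $m/(2N)$. □

## Appendix 4 Proof of Theorem 8

Both parts use a coupon collector argument, as in Auer and Ortner (2007) and Bousquet et al. (2020).

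Given $1\le m\le s$, put $y=es/m$ and $q=\lceil8s/\log y\rceil\le9s/\log y$. Let $Z$ be the number of atoms missed by $s$ uniform draws from $q$ atoms. Using $\log y\le4y^{3/4}/(3e)$,
$$EZ=q(1-1/q)^s\ge qe^{-2s/q}\ge\frac{8m}e\cdot\frac{y^{3/4}}{\log y}\ge6m.$$
The indicators of the missed atoms are negatively correlated, so $\operatorname{Var}Z\le EZ$. Chebyshev's inequality gives $\Pr(Z\ge m)\ge3/4$.

*Part 1.* Take $m=\lfloor d/4\rfloor\ge v/8$. Let $X$ be uniform on the points $x_1,\dots,x_q$ of the curve in Appendix 3, and let $Y=1$.

Suppose that $Z\ge m$, and let $h$ be a minimiser. If $h$ is negative on fewer than $m$ atoms, richness gives a halfspace that is negative on exactly those atoms together with $m$ missed ones. It agrees with $h$ on all observed inputs, so it is a minimiser too. In either case, some minimiser has risk at least $m/q\ge\varepsilon(s)/72$.

*Part 2.* Take $m=v$ and fix $q+m$ points. Let $\mathcal H$ consist of the classifiers $h_S$ that are negative exactly on an $m$-element subset $S$ of these points. Since $q\ge m$, its VC dimension is $m$.

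Draw $S^*$ uniformly at random. Let $X$ be uniform on the other $q$ points, with $Y=1$. Then $L(h_{S^*})=D_k(h_{S^*})=0$.

Given the data, $S^*$ is a uniform $m$-element subset of the $m+Z$ unobserved points. When $Z\ge m$, any output $h_S$ therefore has
$$E\big[|S\cap S^*|\mid\text{data}\big]\le\frac{m^2}{m+Z}\le\frac m2.$$
Its risk is $|S\setminus S^*|/q$. The expected risk, averaged over $S^*$, is thus at least $\frac34\cdot\frac m{2q}\ge\varepsilon(s)/24$. Some $S^*$ attains this average. □

## Appendix 5 Standard results

**Lemma 9** (Vershynin, 2018, Section 8.3) *For a class of events of VC dimension at most $w$, where $w\ge1$, we have $E\sup_A|P_sA-PA|\le C\sqrt{w/s}$.*

**Lemma 10** (Li et al., 2001) *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal A$ have VC dimension at most $w$, and let $\alpha>0$ and $\nu,\delta\in(0,1]$. If*
$$s\ge\frac{C_0}{\alpha^2\nu}\Big(w\log\frac e\nu+\log\frac1\delta\Big),$$
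*then with probability at least $1-\delta$, all $A\in\mathcal A$ satisfy $|P_sA-PA|\le\alpha(P_sA+PA+\nu)$.*

**Lemma 11** (Anthony & Bartlett, 1999, Chapter 5; see also KR, Appendix 4) *Suppose that $\mathcal H$ shatters $j$ points, where $1\le j\le N$. For every learner, possibly randomised, there is a distribution with uniform marginal on these points under which the expected excess risk is at least $c\sqrt{j/N}$.*

The marginal in Lemma 11 is fixed, so an unlabelled sample is only a source of randomisation, and the lemma holds for every $M$.

**Lemma 12** (Davidson & Szarek, 2001) *Let $N\le m$ and $t>0$. With probability at least $1-e^{-t^2/2}$, an $N\times m$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt N-t$.*
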